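\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The contact set of a Gaussian field and its least concave majorant,
with an application to isotonic regression under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set on which a continuous function plus Gaussian noise, in any dimension $d$, touches its least concave majorant. The roughness of the noise is measured by an index $\tau\in(0,4)$, through a lower bound on its spectrum. For $\tau<2$, which includes fractional Brownian motion with any Hurst index $\tau/2$, the number of contact points in a compact part of the interior of the domain is finite and has moments of all orders. For $\tau\geq2$ these points form a set of dimension at most $d(\tau-2)/2$. Both results are sharp for isotropic self-similar fields with parabolic drift: their contact set is locally finite if and only if $\tau<2$, and otherwise has Hausdorff dimension $d(\tau-2)/2$. This confirms the prediction of She, Aurell and Frisch that the inviscid Burgers equation with fractional white noise data has isolated shocks, and it extends the dimension formula of Sinai and Molchan to every $d$. We apply the results to isotonic regression with stationary Gaussian errors whose spectral density behaves like $|\lambda|^{1-\tau}$, $0<\tau<2$. The number of jumps of the estimator is asymptotic to a constant times $n^{(2-\tau)/(4-\tau)}$ if the regression function has a continuous negative derivative, and its mean is asymptotic to a constant times $\log n$ if the regression function is constant.
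\end{abstract}

\section{Introduction}

A Grenander-type estimator of a decreasing function is the slope of the least concave majorant of a cumulative process. It can jump only where the process and the majorant touch. For Brownian noise this contact set is well understood. Groeneboom~\cite{G89} described it, for Brownian motion with parabolic drift, by means of a Markov jump process. The set is locally finite, and in~\cite{G11} its intensity is computed and related to the number of jumps of the Grenander estimator. For a random walk of length $n$ with continuously distributed steps, there are about $\log n$ contact points by a theorem of Sparre Andersen~\cite{SA}. Meyer and Woodroofe~\cite{MW} identified the number of steps of the isotonic regression estimator as its degrees of freedom, and bounded its mean by a multiple of $n^{1/3}$ for independent normal errors. All of these results concern noise with independent increments.

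Durot and Lopuha\"a~\cite{DL} showed that no such structure is needed to control the \emph{distance} between a process and its majorant. Extending the theorem of Kiefer and Wolfowitz~\cite{KW}, they bound this distance for $F+n^{-1/2}B$ by $O_p((n^{-1}\log n)^{2/(4-\tau)})$. Here $F$ is smooth and strongly concave, and $\tau\in[0,4)$ comes from tail bounds for the increments of $B$. Their result suggests asking whether a single roughness index also governs the set where the distance vanishes. The basic example is fractional Brownian motion with Hurst index $\tau/2$, which appears in the limit theory of monotone estimators under long-range dependence~\cite{AH,BBS}. As far as we know, it has not been decided for any Hurst index other than $1/2$ whether the limiting slope process is a step function.

The same question arises for the inviscid Burgers equation, whose shocks correspond to the linear pieces of a concave majorant. On the basis of simulations, She, Aurell and Frisch~\cite{SAF} described two regimes in dimension one. If the initial velocity is a fractional Brownian motion of index $h$, the contact set should have dimension $h$. Sinai~\cite{Sinai} proved this for $h=1/2$, Handa~\cite{Handa} gave the lower bound for general $h$, and Molchan~\cite{Molchan} completed the proof. If the initial velocity is the derivative of a fractional Brownian motion, the shocks should be isolated. This is known for white noise~\cite{G89,AE}. The corresponding models in higher dimensions are used in cosmology and have been studied numerically and heuristically~\cite{VDFN}.

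Our purpose is to treat both regimes, in every dimension, by one argument. We assume only that the noise is Gaussian and at least as rough as a field with spectral density $(1+|\xi|)^{-\tau-d}$. The drift is an arbitrary continuous function. Away from the boundary of the domain, the contact set is then finite when $\tau<2$ and has dimension at most $d(\tau-2)/2$ when $2\leq\tau<4$. For isotropic self-similar fields with parabolic drift the dimension bound is attained, and at $\tau=2$ the set is uncountable. The bounds hold uniformly over discrete designs. This allows us to count the jumps of the isotonic regression estimator when the errors are Gaussian with short memory, long memory or antipersistence.

The idea of the proof is to subtract a cone whose tip is at a contact point. That point then acquires a whole ball of supporting slopes, and the set of all slopes has room for only a limited number of such balls. A cone has finite Cameron--Martin norm when $\tau<2$, whatever the dimension. Counting by total change of slope and removing a trend by a Cameron--Martin shift are both devices of Molchan~\cite{Molchan}. Applied to one rare event at a time, a shift loses an unbounded factor, which is harmless for a dimension but rules out a proof of finiteness. The new point is that the likelihood ratios for all positions of the tip are controlled together by the maximum of a single Gaussian field, whose mean stays bounded when $\tau<2$.

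Section~\ref{sec:main} contains the assumptions and the general results. Self-similar fields and the Burgers equation are treated in Section~\ref{sec:examples}, and isotonic regression in Section~\ref{sec:application}. The proofs are collected in Section~\ref{sec:proofs}.

\section{The contact set in a general setting}\label{sec:main}

\subsection{The setting}

Let $S\subset\R^d$ be a compact set whose convex hull $K$ has non-empty interior. We have in mind a convex body or a finite design. Consider
\[
Y=F+B\qquad\text{on }S,
\]
where $F$ is deterministic and $B$ is random, and let $\widehat Y$ be the least concave majorant of $Y$ on $K$. We call $z\in S$ a \emph{contact point}, with \emph{supporting slope} $a\in\R^d$, if
\begin{equation}\label{eq:contact}
Y(y)\leq Y(z)+a\cdot(y-z)\qquad\text{for all }y\in S.
\end{equation}
A point of $S$ in the interior of $K$ is a contact point if and only if $\widehat Y(z)=Y(z)$. We use definition~\eqref{eq:contact} on unbounded domains as well. Fix a compact subset $A$ of the interior of $K$, and let $N$ be the number of contact points in $A$.

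Adding an affine function to $Y$ does not change the contact points. We therefore measure the size of the drift by
\[
w=\inf_{\ell\text{ affine}}\ \sup_{x\in S}|F(x)-\ell(x)|,
\]
and describe the noise through contrasts. A \emph{contrast} is a finitely supported signed measure $\mu$ on $S$ that integrates every affine function to zero. We write $\mu B=\int B\,\md\mu$ and $\widetilde\mu(\xi)=\int e^{i\xi\cdot x}\,\md\mu(x)$. Our assumptions, for some $\tau\in(0,4)$ and $\Lambda\geq1$, are the following.

\begin{enumerate}
\item[(A1)] The function $F$ is continuous, and $B$ is a centered Gaussian field with continuous paths. Moreover, $\operatorname{diam}S\leq\Lambda$, $\operatorname{dist}(A,\partial K)\geq1/\Lambda$ and $\E\sup_S|B|\leq\Lambda$.
\item[(A2)] For every contrast $\mu$,
\[
\Var(\mu B)\geq\frac1\Lambda\int_{\R^d}|\widetilde\mu(\xi)|^2(1+|\xi|)^{-\tau-d}\,\md\xi .
\]
\end{enumerate}

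For given $S$, $A$ and $B$, the three inequalities in (A1) always hold for some $\Lambda$. They serve only to make the bounds uniform. Assumption (A2) says that $B$ fluctuates by at least the order $r^{\tau/2}$ at scale $r$, once affine functions are discounted. It requires neither stationarity nor self-similarity.

\subsection{Main results}

We begin with rough noise.

\begin{theorem}\label{th:finite}
Assume \textup{(A1)} and \textup{(A2)} with $\tau<2$. There is a constant $C$, depending only on $d$, $\tau$ and $\Lambda$, such that for all integers $p\geq1$,
\[
(\E N^p)^{1/p}\leq C\,p^d(1+w)^d .
\]
In particular, $N$ is almost surely finite, and $\E\exp(cN^{1/d})<\infty$ for some $c>0$.
\end{theorem}

For $d=1$, it follows that the slope of $\widehat Y$ is a step function on every compact subinterval of the interior of $K$, whatever the continuous drift. For smoother noise we obtain a bound on the dimension.

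\begin{theorem}\label{th:dim}
Assume \textup{(A1)} and \textup{(A2)} with $2\leq\tau<4$. Almost surely, the set of contact points in $A$ has upper box dimension, and hence Hausdorff dimension, at most $d(\tau-2)/2$.
\end{theorem}

Both theorems come from one estimate. For $m=0,1,\dots$, take nested partitions of $\R^d$ into half-open lattice cubes of diameter $2^{-m}$. Let $N_m$ be the number of these cubes that contain a contact point belonging to $A$.

\begin{lemma}\label{lem:key}
Assume \textup{(A1)} and \textup{(A2)}, and put $b_m=\sum_{j=0}^m2^{j(\tau/2-1)}\sqrt{j+1}$. There is a constant $C$, depending only on $d$, $\tau$ and $\Lambda$, such that for all integers $m\geq0$ and $p\geq1$,
\[
(\E N_m^p)^{1/p}\leq C\,\bigl(p\,b_m(1+w)\bigr)^d .
\]
\end{lemma}

\begin{remark}
Assumption (A2) is a lower counterpart of the tail bounds in~\cite{DL}, and it gives the matching lower bound for the Kiefer--Wolfowitz distance. Let $S=[0,1]$, let $F''$ be bounded, and take $Y=F+n^{-1/2}B$. For $1\leq j\leq1/(3r)$, put
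\[
\zeta_j=\tfrac12B((3j-2)r)+\tfrac12B(3jr)-B((3j-1)r).
\]
Inequality~\eqref{eq:dual} below, applied to a bump of width $r$, shows that $\zeta_j-\zeta_l$ has standard deviation at least $cr^{\tau/2}$ for $j\neq l$. By Sudakov's inequality, for small $r$,
\[
\E\sup(\widehat Y-Y)\geq cn^{-1/2}r^{\tau/2}\sqrt{\log(1/r)}-Cr^2 .
\]
If $r$ is a small multiple of $(n^{-1}\log n)^{1/(4-\tau)}$, this is of order $(n^{-1}\log n)^{2/(4-\tau)}$, the rate in Theorem~2.3 of~\cite{DL}.
\end{remark}

\subsection{Local behavior}

For $\tau<2$ we can also say how $Y$ leaves its majorant. Let $\eta>0$ and $\gamma\in(0,1)$. We call $z\in S$ an \emph{$(\eta,\gamma)$-cusp} if, for some $a\in\R^d$,
\[
Y(y)\leq Y(z)+a\cdot(y-z)-\eta|y-z|^\gamma\qquad\text{for all }y\in S.
\]

\begin{theorem}\label{th:cusp}
Assume \textup{(A1)} and \textup{(A2)} with $\tau<2$, and fix $\gamma\in(\tau/2,1)$. There is a constant $C$, depending only on $d$, $\tau$, $\Lambda$ and $\gamma$, such that the following hold for all $\eta,r\in(0,1]$.
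\begin{enumerate}
\item[(i)] The expected number of contact points in $A$ that are not $(\eta,\gamma)$-cusps is at most $C(1+w)^d\eta$. Hence, almost surely, every contact point in $A$ is an $(\eta,\gamma)$-cusp for some $\eta>0$.
\item[(ii)] The probability that $A$ contains two distinct contact points at distance at most $r$ is at most $C(1+w)^dr^{(1-\gamma)/2}$.
\end{enumerate}
\end{theorem}

The local structure at the maximum of a rough one-dimensional fractional Brownian motion has recently been studied by M\"onch~\cite{Monch}. Part~(i) gives only an envelope, but it does so at all contact points at once. Part~(ii) is uniform over finite designs. It prevents contact points from merging in a scaling limit, which is what we need in Section~\ref{sec:application}.

\section{Examples of specific settings}\label{sec:examples}

A stationary field satisfies (A2) if its spectral density is at least a multiple of $(1+|\xi|)^{-\tau-d}$. This covers the Mat\'ern field with smoothness $\tau/2$. A time-changed Brownian motion $W\circ L$ with $\inf L'>0$, as used in~\cite{DL}, satisfies (A2) with $\tau=1$, because its contrast variances are at least $\inf L'$ times those of $W$. We now look at a family for which the results are sharp.

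\subsection{Self-similar fields with parabolic drift}

For $0<\tau<4$, let $B_\tau$ be the continuous version of the real Gaussian field
\begin{equation}\label{eq:Btau}
B_\tau(x)=c\int_{\R^d}\bigl(e^{i\xi\cdot x}-1-i\xi\cdot x\,\one\{|\xi|\leq1\}\bigr)\,|\xi|^{-(\tau+d)/2}\,W(\md\xi),
\end{equation}
where $W$ is a Hermitian complex white noise and $c>0$. For a contrast $\mu$,
\[
\Var(\mu B_\tau)=c^2\int|\widetilde\mu(\xi)|^2|\xi|^{-\tau-d}\,\md\xi .
\]
Hence (A2) holds. Also, modulo affine functions, $B_\tau$ is stationary and self-similar of index $\tau/2$.

For $\tau<2$, dropping the linear term in~\eqref{eq:Btau} changes $B_\tau$ by a random linear function and gives fractional Brownian motion. We use that version, with $c$ chosen so that $\E(B_\tau(x)-B_\tau(y))^2=|x-y|^\tau$. For $\tau>2$ we drop the indicator instead. Then $\nabla B_\tau$ has stationary increments and is self-similar of index $h=\tau/2-1$. For $d=1$ it is a fractional Brownian motion with Hurst index $h$.

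For $t>0$, let $\cC_t$ be the set of contact points of $x\mapsto B_\tau(x)-|x|^2/(2t)$ on $\R^d$.

\begin{theorem}\label{th:parabola}
Let $d\geq1$. The following hold almost surely, simultaneously for all $t>0$.
\begin{enumerate}
\item[(i)] If $0<\tau<2$, then $\cC_t$ is locally finite, and on every bounded set the least concave majorant is the minimum of finitely many affine functions.
\item[(ii)] If $2\leq\tau<4$, then $\cC_t$ is uncountable and has Hausdorff dimension $d(\tau-2)/2$.
\end{enumerate}
In case \textup{(i)}, $\cC_t$ is a stationary point process with intensity $\kappa_{d,\tau}\,t^{-2d/(4-\tau)}$, where $0<\kappa_{d,\tau}<\infty$.
\end{theorem}

The constant $\kappa_{1,1}$ is computed, in a different normalization, in~\cite{G11}. A finite intensity has a consequence for the analogue of Chernoff's distribution. For $d=1$ this is, up to scale, the limit law of the isotonic estimator under Gaussian long-range dependence~\cite{AH}.

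\begin{corollary}\label{cor:chernoff}
For $0<\tau<2$, the almost surely unique maximizer of $B_\tau(x)-|x|^2/2$ has a Lebesgue density on $\R^d$ that is bounded by $\kappa_{d,\tau}$.
\end{corollary}

\subsection{The Burgers equation}

The vanishing viscosity solution of $\partial_tu+(u\cdot\nabla)u=0$ with initial velocity $-\nabla B_\tau$ is given by the Hopf--Lax formula
\begin{equation}\label{eq:HL}
u(z,t)=-\nabla_z\Psi(z,t),\qquad
\Psi(z,t)=\max_{x\in\R^d}\Bigl\{B_\tau(x)-\frac{|x-z|^2}{2t}\Bigr\}.
\end{equation}
For $\tau\leq2$ the initial velocity is a distribution, and~\eqref{eq:HL} is taken as the definition. The set $\cC_t$ consists of the points that are maximizers for some $z$. A point is a \emph{regular Lagrangian point} at time $t$ if it is the unique maximizer for some $z$.

\begin{corollary}\label{cor:burgers}
Let $d\geq1$. The following hold almost surely, for all $t>0$.
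\begin{enumerate}
\item[(i)] If $0<\tau<2$, then $\R^d$ is the union of a locally finite family of convex polytopes $D_x$, $x\in\cC_t$, with disjoint interiors, and $u(z,t)=(z-x)/t$ in the interior of $D_x$. In particular, for $d=1$ the shocks are isolated.
\item[(ii)] If $\tau=2+2h$ with $0<h<1$, then the set of regular Lagrangian points has Hausdorff dimension $dh$.
\end{enumerate}
\end{corollary}

For $d=1$, part~(i) is the behavior predicted in~\cite{SAF}, and part~(ii) is the theorem of Sinai and Molchan.

\subsection{Discussion}

Our index ignores affine parts of the noise, whereas the index in~\cite{DL} is defined through first-order increments. The two agree for fractional Brownian motion. The primitive of Brownian motion is treated with $\tau=2$ in~\cite{DL}, but has $\tau=3$ here.

The restriction to the interior of $K$ cannot be removed, since the contact points of Brownian motion on an interval accumulate at the endpoints~\cite{PR}. We do not treat non-Gaussian noise, and the method gives no closed formula for $\kappa_{d,\tau}$.

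\section{Isotonic regression with dependent errors}\label{sec:application}

We observe $y_i=f(i/n)+\eps_i$, $i=1,\dots,n$, where $f:[0,1]\to\R$ is non-increasing. The least squares estimator under this constraint is the left-hand slope of the least concave majorant of the partial sums
\[
G(j)=y_1+\dots+y_j,\qquad j=0,\dots,n.
\]
Let $J_n$ be its number of jumps. Then $J_n+1$ is the number of fitted levels, which is the divergence of the estimator~\cite{MW}. Also, $J_n$ is the number of terms in the sum that represents the smoothed estimator in Lemma~4.1 of~\cite{DL}. We assume the following for some $\tau\in(0,2)$.

\begin{enumerate}
\item[(A3)] The errors form a centered stationary Gaussian sequence with a spectral density $g$ on $[-\pi,\pi]$. The function $g(\lambda)|\lambda|^{\tau-1}$ is bounded away from zero and infinity, and has a limit as $\lambda\to0$.
\end{enumerate}

This includes independent errors and invertible ARMA errors, with $\tau=1$. It also includes fractional Gaussian noise with Hurst index $\tau/2$ and invertible fractional ARIMA errors. Under (A3), the limit
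\[
\sigma^2=\lim_{k\to\infty}k^{-\tau}\Var(\eps_1+\dots+\eps_k)
\]
exists and is positive. Our first result extends the bound of Meyer and Woodroofe.

\begin{theorem}\label{th:MW}
Assume \textup{(A3)}. There is a constant $C$, depending only on $g$, such that for every non-increasing $f$ and all integers $n\geq2$ and $p\geq1$,
\[
(\E J_n^p)^{1/p}\leq Cp\Bigl(\log n+n^{(2-\tau)/(4-\tau)}\bigl(f(0)-f(1)\bigr)^{2/(4-\tau)}\Bigr).
\]
\end{theorem}

Both terms have the right order, and the leading constants depend on the errors only through $\tau$ and $\sigma$.

\begin{theorem}\label{th:jumps}
Assume \textup{(A3)}.
\begin{enumerate}
\item[(i)] If $f$ is continuously differentiable with $f'<0$ on $[0,1]$, then
\[
\frac{J_n}{n^{(2-\tau)/(4-\tau)}}\longrightarrow
\kappa_{1,\tau}\int_0^1\Bigl(\frac{|f'(s)|}{\sigma}\Bigr)^{2/(4-\tau)}\md s
\qquad\text{in }L^2 .
\]
\item[(ii)] If $f$ is constant, then $\E J_n/\log n\to c_\tau$, where $c_\tau\in(0,\infty)$ is such that the contact points of $B_\tau$ on $[0,\infty)$ have mean measure $c_\tau\,\md x/(2x)$ on $(0,\infty)$.
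\end{enumerate}
\end{theorem}

Comparison with independent errors~\cite{SA} shows that $c_1=1$. Thus Sparre Andersen's leading term $\log n$ holds for all errors that satisfy (A3) with $\tau=1$.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants whose values may differ between occurrences, and $\|\cdot\|_p$ is the norm in $L^p(\prob)$. We use four standard facts about a centered Gaussian process $X$ with continuous paths on a compact set; see~\cite{Bogachev,LT}. Let $v$ be its largest standard deviation and let $M=\sup|X|$.

\begin{itemize}
\item \emph{Cameron--Martin formula.} If $Z$ lies in the closed linear span of $X$ and $h(x)=\E[ZX(x)]$, then $\prob(X+h\in E)=\E[\one_E(X)e^{Z-\Var(Z)/2}]$.
\item \emph{Concentration.} For all real $\lambda$, $\E e^{\lambda(M-\E M)}\leq e^{\lambda^2v^2/2}$. Note also that $v\leq2\E M$.
\item \emph{Dudley's bound.} $\E M\leq C\bigl(v+\int_0^{2v}\sqrt{\log\mathcal N(r)}\,\md r\bigr)$, where $\mathcal N(r)$ is the covering number in the $L^2$ metric of $X$.
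\item \emph{Log-concavity.} $\prob(X\in\lambda E+(1-\lambda)E')\geq\prob(X\in E)^\lambda\,\prob(X\in E')^{1-\lambda}$ for closed sets $E,E'$ and $0<\lambda<1$.
\end{itemize}

\subsection{Proofs for Section~\ref{sec:main}}

In this subsection, constants depend only on $d$, $\tau$, $\Lambda$ and, where it appears, $\gamma$. After a dilation, which changes only $\Lambda$, we may assume that $\operatorname{diam}S\leq1$. After subtracting an affine function, we may assume that $\sup_S|F|\leq w+1$. Put $U=\sup_S|Y|$. By concentration,
\begin{equation}\label{eq:U}
\|U\|_q\leq C(1+w)\sqrt q,\qquad q\geq1.
\end{equation}
Let $a$ be a supporting slope at a contact point $z\in A$. Then $-a\cdot(y-z)\leq2U$ for all $y\in S$, and hence for all $y\in K$. Since $K$ contains the ball of radius $1/\Lambda$ around $z$,
\begin{equation}\label{eq:slope}
|a|\leq CU .
\end{equation}

For $\varphi\in C_c^\infty(\R^d)$, write $\varphi(x)=\int\varphi^*(\xi)e^{i\xi\cdot x}\,\md\xi$ and define
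\[
\|\varphi\|^2=\int|\varphi^*(\xi)|^2(1+|\xi|)^{\tau+d}\,\md\xi .
\]

\begin{lemma}\label{lem:CM}
There is a linear map $\varphi\mapsto Z(\varphi)$ from $C_c^\infty(\R^d)$ into the closed linear span of $B$ such that $\Var Z(\varphi)\leq\Lambda\|\varphi\|^2$ and
\[
\prob(Y+\varphi\in E)\leq\E\bigl[\one_E(Y)e^{Z(\varphi)}\bigr]
\]
for every Borel set $E\subset C(S)$ that is invariant under addition of affine functions.
\end{lemma}

\begin{proof}
For a contrast $\mu$, the Cauchy--Schwarz inequality and (A2) give
\begin{equation}\label{eq:dual}
|\mu\varphi|^2=\Bigl|\int\varphi^*(\xi)\widetilde\mu(\xi)\,\md\xi\Bigr|^2\leq\Lambda\|\varphi\|^2\Var(\mu B).
\end{equation}
Thus $\mu B\mapsto\mu\varphi$ is a well-defined bounded linear functional on a subspace of $L^2(\prob)$. Let $Z(\varphi)$ be its Riesz representative in the closure of that subspace. It is linear in $\varphi$ and satisfies the variance bound. The function $h(x)=\E[Z(\varphi)B(x)]$ has $\mu h=\mu\varphi$ for all contrasts, so $h-\varphi$ is affine on $S$. Hence $\prob(Y+\varphi\in E)=\prob(Y+h\in E)$, and the Cameron--Martin formula gives the inequality.
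\end{proof}

We next construct cones and cusps with a flattened tip. Let $\gamma\in(0,1]$. Choose a smooth function $\psi\geq0$ on $[0,\infty)$ that vanishes on $[0,1/2]$, as follows. For $\gamma<1$, let $\psi(r)=(2r)^\gamma$ for $r\geq1$. For $\gamma=1$, let $\psi$ be convex with $\psi(r)=8r-6$ for $r\geq1$, which is achieved by mollifying $8(r-3/4)_+$. Let $\omega\geq0$ be smooth, equal to one for $|x|\leq2$ and to zero for $|x|\geq3$. With $\delta=2^{-m}$, put
\[
\varphi(x)=\delta^\gamma\psi(|x|/\delta)\,\omega(x).
\]
Let $\mathcal Q$ be the finite family of cubes of the $m$th partition that meet $A\cap S$. For $Q\in\mathcal Q$ with center $x_Q$, put $\varphi_Q=\varphi(\cdot-x_Q)$.

If $z\in Q\cap S$, $y\in S$ and $|y-z|>2\delta$, then $\max(\delta,|y-z|/2)\leq|y-x_Q|\leq2$. Therefore
\begin{equation}\label{eq:cone}
\varphi_Q(z)=0,\qquad
\varphi_Q(y)\geq|y-z|^\gamma\one\{|y-z|>2\delta\}
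\qquad(z\in Q\cap S,\ y\in S).
\end{equation}
For $\gamma=1$, each $\varphi_Q$ is also convex on $K$.

\begin{lemma}\label{lem:max}
Let $M=\max_{Q\in\mathcal Q}|Z(\varphi_Q)|$. Then
\[
\E M\leq C\sum_{j=0}^m2^{j(\tau/2-\gamma)}\sqrt{j+1}.
\]
\end{lemma}

\begin{proof}
The function $\varphi$ is supported in $\{\delta/2\leq|x|\leq3\}$. For each multi-index $\beta$, we have $|\partial^\beta\varphi(x)|\leq C_\beta|x|^{\gamma-|\beta|}$ uniformly in $\delta$. A smooth dyadic partition of unity therefore gives
\[
\varphi(x)=\sum_{j=-2}^{m+1}2^{-\gamma j}\chi_j(2^jx),
\]
where the $\chi_j$ are supported in $\{|x|\leq2\}$ and each of their derivatives is bounded uniformly in $j$ and $m$. In particular, $|\chi_j^*(\xi)|\leq C(1+|\xi|)^{-d-4}$. Put $\chi_{j,x}=\chi_j(2^j(\cdot-x))$. A change of variable in the definition of the norm gives
\[
\|\chi_{j,x}\|\leq C2^{j\tau/2},\qquad
\|\chi_{j,x}-\chi_{j,x'}\|\leq C2^{j\tau/2}\,2^j|x-x'| .
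\]
The centers $x_Q$ lie in a set of diameter at most two. By Lemma~\ref{lem:CM} and Dudley's bound,
\[
\E\max_{Q\in\mathcal Q}|Z(\chi_{j,x_Q})|\leq C2^{j\tau/2}\sqrt{j+3}.
\]
Multiply by $2^{-\gamma j}$, sum over $j$, and use the linearity of $Z$.
\end{proof}

For $\eta>0$, call $z\in A\cap S$ a \emph{peak} of $Y$ if, for some $a$,
\begin{equation}\label{eq:peak}
Y(y)\leq Y(z)+a\cdot(y-z)-\eta|y-z|^\gamma\one\{|y-z|>2\delta\}\qquad\text{for all }y\in S.
\end{equation}
Let $E_Q$ be the set of functions in $C(S)$ with a contact point in $Q\cap A$, and let $E_Q'\subset E_Q$ be the set of those with a peak in $Q\cap A$. Both are countable unions of closed sets, and both are invariant under addition of affine functions. Let $N_m'$ be the number of $Q\in\mathcal Q$ with $Y\in E_Q'$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $\gamma=1$. We first bound $N_m'$ pathwise. Choose a peak in each cube counted by $N_m'$. Each chosen peak is within distance $2\delta$ of a bounded number of the others. So at least $cN_m'$ of them have mutual distances greater than $2\delta$. Let $z$ and $z'$ be two of these, with slopes $a$ and $a'$. Adding the two inequalities~\eqref{eq:peak} gives
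\[
2\eta|z-z'|\leq(a-a')\cdot(z'-z),
\]
so that $|a-a'|\geq2\eta$. By~\eqref{eq:slope} and a comparison of volumes,
\begin{equation}\label{eq:packing}
N_m'\leq C(1+U/\eta)^d .
\end{equation}

Now let $Q_1,\dots,Q_p\in\mathcal Q$, not necessarily distinct, and put $\Phi=-\eta\sum_{i=1}^p\varphi_{Q_i}$. Suppose that $Y$ has a contact point $z_i\in Q_i\cap A$ for every $i$. Adding the smooth concave function $-\eta\sum_{l\neq i}\varphi_{Q_l}$ leaves $z_i$ a contact point. By~\eqref{eq:cone}, the remaining term $-\eta\varphi_{Q_i}$ then turns $z_i$ into a peak. Hence $Y+\Phi\in\bigcap_iE_{Q_i}'$. Since $Z(\Phi)\leq\eta pM$, Lemma~\ref{lem:CM} yields
\[
\prob\Bigl(Y\in\bigcap_{i=1}^pE_{Q_i}\Bigr)
\leq\prob\Bigl(Y+\Phi\in\bigcap_{i=1}^pE'_{Q_i}\Bigr)
\leq\E\Bigl[e^{\eta pM}\prod_{i=1}^p\one\{Y\in E'_{Q_i}\}\Bigr].
\]
The factor $e^{\eta pM}$ does not depend on the cubes. Summing over all $p$-tuples and using~\eqref{eq:packing}, we obtain
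\[
\E N_m^p\leq\E\bigl[(N_m')^pe^{\eta pM}\bigr]
\leq C^p\,\|1+U/\eta\|_{2dp}^{dp}\,\bigl(\E e^{2\eta pM}\bigr)^{1/2}.
\]
Choose $\eta=1/(b_m\sqrt p)\leq1$. By Lemma~\ref{lem:max}, $\E M\leq Cb_m$, so concentration gives $\E e^{2\eta pM}\leq e^{Cp}$. By~\eqref{eq:U}, $\|1+U/\eta\|_{2dp}\leq Cp\,b_m(1+w)$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
For $\tau<2$ the sequence $b_m$ is bounded. Since $N_m$ increases to $N$, the moment bound follows by monotone convergence. It implies $\E N^{p/d}\leq(Cp(1+w))^p$, which gives the exponential moment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dim}]
Here $b_m\leq(m+1)^{3/2}2^{m(\tau-2)/2}$. By Lemma~\ref{lem:key}, Markov's inequality and the Borel--Cantelli lemma, almost surely $N_m\leq m^2b_m^d$ for all large $m$. Hence $\limsup m^{-1}\log_2N_m\leq d(\tau-2)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cusp}]
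(i) Use $\varphi_Q$, $M$ and $N_m'$ with the given $\gamma$. Since $\gamma>\tau/2$, Lemma~\ref{lem:max} gives $\E M\leq C$ uniformly in $m$. By~\eqref{eq:cone}, $Y\in E_Q$ implies $Y-\eta\varphi_Q\in E_Q'$. Summing the inequality of Lemma~\ref{lem:CM} over $Q$ gives $\E N_m\leq\E[N_m'e^{\eta M}]$. As $N_m'\leq N_m\leq N$, Theorem~\ref{th:finite} and concentration yield
\[
\E(N_m-N_m')\leq\E\bigl[N(e^{\eta M}-1)\bigr]\leq\eta\,\|N\|_2\,\|Me^M\|_2\leq C(1+w)^d\eta .
\]
For large $m$, the finitely many contact points in $A$ lie in distinct cubes. A point that is a peak for infinitely many $m$ is an $(\eta,\gamma)$-cusp, because its slopes have a convergent subsequence by~\eqref{eq:slope}. So the number of contact points in $A$ that are not $(\eta,\gamma)$-cusps is at most $\liminf_m(N_m-N_m')$. Fatou's lemma gives the bound, and letting $\eta\downarrow0$ gives the almost sure statement.

(ii) Take $\eta=r^{(1-\gamma)/2}$. Suppose that $z\in A$ is an $(\eta,\gamma)$-cusp and that $z'\in A$ is another contact point with $|z-z'|\leq r$. Adding the two defining inequalities and using~\eqref{eq:slope} gives $\eta|z-z'|^\gamma\leq CU|z-z'|$. Hence $U\geq c\eta r^{\gamma-1}=c/\eta$. By~\eqref{eq:U} and Markov's inequality, this has probability at most $C(1+w)\eta$. Combining this with (i) completes the proof.
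\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}

Write $B=B_\tau$. By scaling, $\E\sup_{|x|\leq2^j}|B(x)|\leq C2^{j\tau/2}\sqrt{j+1}$ for $j\geq0$. The last factor is needed only for $\tau=2$, where it accounts for the linear term in~\eqref{eq:Btau}. The Borel--Cantelli lemma gives $B(x)=o(|x|^2)$ almost surely as $|x|\to\infty$. Hence the maximum in~\eqref{eq:HL} is attained, and for $z$ in a bounded set the maximizers lie in a bounded set. For almost every $z$ the maximizer is unique. Indeed, each maximizer $x$ gives a subgradient $x/t$ of the convex function $z\mapsto\Psi(z,t)+|z|^2/(2t)$.

The critical case needs a separate argument, which shows that no point has a ball of supporting slopes.

\begin{lemma}\label{lem:critical}
Let $\tau=2$. Almost surely, there are no $z,a\in\R^d$ and $\theta,r>0$ such that
\begin{equation}\label{eq:fat}
B(y)\leq B(z)+a\cdot(y-z)-\theta|y-z|\qquad\text{whenever }|y-z|\leq r .
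\end{equation}
\end{lemma}

\begin{proof}
For $x,y$ in a bounded set with $|x-y|\leq1$, formula~\eqref{eq:Btau} gives
\[
\E(B(x)-B(y))^2\leq C|x-y|^2\log(e/|x-y|).
\]
By Dudley's bound, the oscillation of $B$ over a ball of radius $2^{-j}$ in that set has mean at most $C2^{-j}\sqrt{j+1}$. Concentration and a union bound then show that, almost surely, $B$ has modulus of continuity $O(s\log(1/s))$ on bounded sets.

Let $\delta=2^{-m}$. For $x\in\R^d$ and $\theta\in\R$, let $H_m(x,\theta)$ be the event that, for some $a$,
\[
B(y)\leq B(x)+a\cdot(y-x)-\theta|y-x|+\delta\qquad\text{whenever }|y-x|\leq1 .
\]
Its probability $p_m(\theta)$ does not depend on $x$ and is non-increasing in $\theta$. The pairs (path, $\theta$) with this property form a closed convex set, so $p_m$ is log-concave. We estimate it at two points.

First take $\theta=1/m$, and consider a lattice of spacing $2m\delta$ in the ball $\{|x|\leq1/2\}$. If $H_m(\cdot,1/m)$ occurs at two lattice points $x\neq x'$, with slopes $a$ and $a'$, then adding the inequalities gives
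\[
|a-a'|\geq\frac2m-\frac{2\delta}{|x-x'|}\geq\frac1m .
\]
All these slopes have norm at most $1+2\sup_{|y|\leq2}|B(y)|$. So the expected number of lattice points at which the event occurs is at most $Cm^d$, and
\[
p_m(1/m)\leq Cm^{2d}\delta^d .
\]

Next put $T=m^{3/4}$. By concentration, with probability at least $1-Cme^{-c\sqrt m}$ we have $\sup_{|y|\leq2^{-j}}|B(y)|\leq T2^{-j-1}$ for all $0\leq j\leq2m$. In that case $|B(y)|\leq T|y|+\delta$ on the unit ball. Since $B(0)=0$, it follows that $p_m(-T)\geq1/2$ for large $m$.

Fix $\theta>0$. For large $m$, either $p_m(\theta)=0$, or concavity of $\log p_m$ gives
\begin{align}
\log p_m(\theta)
&\leq\log p_m(1/m)+\frac{\theta-1/m}{T+1/m}\bigl(\log p_m(1/m)-\log p_m(-T)\bigr)\notag\\
&\leq d\log\delta-cm^{1/4}.\label{eq:gain}
\end{align}
Suppose that~\eqref{eq:fat} holds with this $\theta$, with $r=2$, and with $z\in[0,1]^d$. Let $x$ be the point nearest to $z$ in a lattice of spacing $\delta/m^2$. Then
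\[
|B(x)-B(z)|+(|a|+\theta)|x-z|=O(\delta/m),
\]
so $H_m(x,\theta)$ occurs for all large $m$. By~\eqref{eq:gain}, the probability that $H_m(x,\theta)$ occurs at one of the $O(m^{2d}\delta^{-d})$ relevant lattice points tends to zero. Hence the supposition has probability zero.

Modulo affine functions, $B$ is stationary and $B(\lambda\,\cdot)/\lambda$ has the law of $B$. This rescaling leaves $\theta$ unchanged. A countable union over $\theta$, $r$ and translates of the cube completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:parabola} and Corollary~\ref{cor:burgers}]
A point of $\cC_t$ in the ball of radius $R$ is also a contact point of the restriction to the ball of radius $R+1$. Moreover, $\cC_t\subset\cC_s$ for $s<t$, since adding a smooth concave function preserves contact points. Apply Theorems~\ref{th:finite} and~\ref{th:dim} for integer values of $R$ and $1/t$. Almost surely, for all $t>0$, the set $\cC_t$ is locally finite if $\tau<2$, and has Hausdorff dimension at most $d(\tau-2)/2$ if $\tau\geq2$.

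Let $\tau<2$, and put $Y(x)=B(x)-|x|^2/(2t)$. On every cube, $Y^\circ(a)=\max_x\{Y(x)-a\cdot x\}$ is the maximum of finitely many affine functions, indexed by points of $\cC_t$. For $x$ in a bounded set, the minimum in $\widehat Y(x)=\min_a\{a\cdot x+Y^\circ(a)\}$ is attained in a fixed cube. It is then attained at one of the finitely many vertices of the subdivision of that cube induced by $Y^\circ$. This proves part~(i) of the theorem.

Let $D_x$ be the set of $z$ for which $x$ is a maximizer in~\eqref{eq:HL}. It is bounded, as in~\eqref{eq:slope}. Since $\Psi(z,t)=Y^\circ(-z/t)-|z|^2/(2t)$, part~(i) of the corollary follows.

The set $\cC_t$ is stationary because $Y$ is stationary modulo affine functions. Its intensity is finite by Theorem~\ref{th:finite}, and positive because $\cC_t$ is not empty. By self-similarity, $\cC_t$ has the law of $t^{2/(4-\tau)}\cC_1$, which gives the dependence on $t$.

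Let $\tau=2+2h>2$. We follow Handa's argument~\cite{Handa}. By Kolmogorov's criterion, $\nabla B$ is locally H\"older continuous of every order $h'<h$. If $x$ is a maximizer for $z$, then $z=x-t\nabla B(x)$. So a locally $h'$-H\"older map sends the regular Lagrangian points onto a set of full Lebesgue measure. Their Hausdorff dimension is therefore at least $dh'$ for every $h'<h$. They form a subset of $\cC_t$, so both sets have dimension $dh$.

Finally, let $\tau=2$, and suppose that $\cC_t$ is countable. Every $a\in\R^d$ is a supporting slope at some point of $\cC_t$. Hence, for some $z\in\cC_t$, the convex set of supporting slopes at $z$ has positive measure. It contains a closed ball, say with center $a$ and radius $2\theta$. Then
\[
Y(y)\leq Y(z)+a\cdot(y-z)-2\theta|y-z|\qquad\text{for all }y.
\]
This implies~\eqref{eq:fat} with slope $a+z/t$ and $r=2t\theta$, contradicting Lemma~\ref{lem:critical}.
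\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chernoff}]
Take $t=1$ in~\eqref{eq:HL}. By stationarity, the probability that the maximizer $V(z)$ is unique does not depend on $z$, so it equals one. Also, $V(z)-z$ has the law of $V(0)$. For a Borel set $E$ with Lebesgue measure $|E|$,
\[
\prob(V(0)\in E)=\int_{[0,1]^d}\prob(V(z)\in z+E)\,\md z
\leq\int_{[0,1]^d}\E\,\#\bigl(\cC_1\cap(z+E)\bigr)\,\md z=\kappa_{d,\tau}|E|. \qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:application}}

Now $d=1$, and $B=B_\tau$ is fractional Brownian motion. The errors have a joint density, so almost surely no three points of the graph of $G$ are collinear. Thus $J_n$ is the number of contact points of $G$ in $\{1,\dots,n-1\}$.

Define $X(j)$, $j\in\Z$, by $X(0)=0$ and $X(j)-X(j-1)=\eps_j$. For integers $u$ and $k\geq1$, put
\[
B_{u,k}(x)=k^{-\tau/2}\bigl(X(u+kx)-X(u)\bigr),\qquad x\in k^{-1}\Z .
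\]
If $\mu$ is finitely supported on $k^{-1}\Z$ and has total mass zero, then
\begin{equation}\label{eq:gk}
\Var(\mu B_{u,k})=\int|\widetilde\mu(\xi)|^2g_k(\xi)\,\md\xi,\qquad
g_k(\xi)=\frac{k^{-\tau-1}g(\xi/k)}{|1-e^{i\xi/k}|^2}\,\one\{|\xi|\leq\pi k\}.
\end{equation}
By (A3), $g_k(\xi)|\xi|^{\tau+1}$ is bounded away from zero and infinity on $[-\pi k,\pi k]$, uniformly in $k$. It converges pointwise to a positive constant as $k\to\infty$.

The function $\widetilde\mu$ has period $2\pi k$, and
\[
\sum_{l\in\Z}(1+|\xi+2\pi kl|)^{-\tau-1}\leq C|\xi|^{-\tau-1}\qquad\text{for }|\xi|\leq\pi k .
\]
Hence $B_{u,k}$ satisfies (A2), uniformly in $u$ and $k$. The upper bound on $g_k$ gives $\E(B_{u,k}(x)-B_{u,k}(y))^2\leq C|x-y|^\tau$. By Dudley's bound, $\E\sup_{|x|\leq R}|B_{u,k}(x)|\leq CR^{\tau/2}$. Fix $\gamma\in(\tau/2,1)$. Summing over dyadic values of $R$, we obtain
\begin{equation}\label{eq:growth}
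\E\sup_x\frac{|B_{u,k}(x)|}{1+|x|^\gamma}\leq C ,
\end{equation}
and the same holds for $B$.

Let $N(u,k)$ be the number of contact points of $G$ in $[u,u+k]$, where $k\leq u\leq n-2k$. These remain contact points when $G$ is restricted to $[u-k,u+2k]$. Rescale and apply Theorem~\ref{th:finite} with $S=[-1,2]\cap k^{-1}\Z$ and $A=[0,1]$. This gives
\begin{equation}\label{eq:window}
\|N(u,k)\|_p\leq Cp\Bigl(1+k^{1-\tau/2}\Bigl[f\Bigl(\frac{u-k}n\Bigr)-f\Bigl(\frac{u+2k}n\Bigr)\Bigr]\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:MW}]
Put $D=f(0)-f(1)$. Since $J_n<n$, we may assume that $n\geq8$ and $D\leq n$. Let $k$ be the largest power of two not exceeding $\min\{n/4,(n/D)^{2/(4-\tau)}\}$.

Cover $\{1,\dots,n-1\}$ by the intervals $[2^j,2^{j+1}]$ with $2^j<k$, by their reflections about $n/2$, and by at most $n/k$ intervals of length $k$ inside $[k,n-k]$ with bounded overlap. Summing~\eqref{eq:window} over these intervals gives
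\[
\|J_n\|_p\leq Cp\bigl(\log n+n/k+k^{1-\tau/2}D\bigr).
\]
With our choice of $k$, this is the claimed bound.
\end{proof}

The number of contact points is not a continuous functional of the path. Theorem~\ref{th:cusp} supplies what is missing.

\begin{lemma}\label{lem:conv}
Let $\alpha\leq-1$ and $\beta\geq2$ be integers, and let $k=k_n\to\infty$. Let $Y_n=F_n+B_{u_n,k}$ on $[\alpha,\beta]\cap k^{-1}\Z$, where $F_n$ is deterministic and $\sup_x|F_n(x)+qx^2/2|\to0$ for some $q\geq0$. Then the number of contact points of $Y_n$ in $(0,1]$ converges in distribution to the number of contact points in $(0,1]$ of
\[
Y(x)=\sigma B(x)-qx^2/2,\qquad x\in[\alpha,\beta].
\]
For two such sequences with $|u_n-u_n'|/k\to\infty$, the convergence is joint and the limits are independent.
\end{lemma}

\begin{proof}
Interpolate linearly between grid points. The increment bound gives tightness, and dominated convergence in~\eqref{eq:gk} shows that $Y_n$ converges in distribution to $Y$ in $C[\alpha,\beta]$. For two sequences, the covariance of $B_{u_n,k}(x)$ and $B_{u_n',k}(x')$ is
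\[
\int e^{i\xi(u_n-u_n')/k}(e^{i\xi x}-1)(e^{-i\xi x'}-1)g_k(\xi)\,\md\xi .
\]
As the grid points $x$ and $x'$ converge, the integrand without its first factor converges in $L^1$. So the covariance tends to zero by the Riemann--Lebesgue lemma, and the limit processes are independent. By Skorokhod's representation, we may assume that the convergence is almost sure. It then suffices to show that the counts converge in probability.

A fixed point is almost surely not a contact point of $Y$. To see this, extend $Y$ to $\R$. The probability that $x$ is a contact point of the restriction to $[x-1,x+1]$ does not depend on $x$. For $x\in[0,1/2]$, such a point is also a contact point of the restriction to $[-1/2,1]$. The expected number of the latter in $[0,1/2]$ is finite, so the probability is zero. In particular, almost surely neither $0$ nor $1$ is a contact point.

By Theorems~\ref{th:finite} and~\ref{th:cusp}(i), $Y$ has finitely many contact points in $[0,1]$, and each is the unique maximizer of $Y(y)-ay$ for some $a$. Each is therefore a limit of maximizers of $Y_n(y)-ay$ on the grid, which are contact points of $Y_n$. Conversely, by~\eqref{eq:slope}, every accumulation point of contact points of $Y_n$ in $[0,1]$ is a contact point of $Y$.

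Fix $r>0$. For large $n$, the two counts thus agree unless $Y_n$ has two contact points in $[0,1]$ at distance at most $r$. By Theorem~\ref{th:cusp}(ii), this has probability at most $Cr^{(1-\gamma)/2}$, uniformly in $n$. Let $r\downarrow0$.
\end{proof}

To pass from a bounded window to the whole domain, we use the observation behind the localization lemma of~\cite{DL}. Suppose that a function has contact points $z_1<z_2$. Then restricting it to an interval containing $[z_1,z_2]$ does not change its contact points in $(z_1,z_2)$. Indeed, a line that supports the restriction at such a point lies above the global supporting line at $z_2$ to the right of $z_2$, and likewise to the left of $z_1$. The same holds with $z_1$ replaced by the left endpoint of the domain.

\begin{proof}[Proof of Theorem~\ref{th:jumps}]
(i) Let $k=\lfloor n^{2/(4-\tau)}\rfloor$, so that $k^{2-\tau/2}/n\to1$ and $n/k\sim n^{(2-\tau)/(4-\tau)}$. For $s\in(0,1)$, put $u=\lfloor ns\rfloor$. Let $\nu_n(s)$ be the number of contact points of $G$ in $(u,u+k]$ if $k\leq u\leq n-2k$, and let $\nu_n(s)=0$ otherwise. By~\eqref{eq:window}, each moment of $\nu_n(s)$ is bounded uniformly in $n$ and $s$.

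Each contact point in $[2k,n-2k]$ is counted for exactly $k$ values of $u$, and the others for at most $k$ values. By~\eqref{eq:window} on dyadic intervals, the number of these others is $O(\log n)$ in $L^2$. Hence
\begin{equation}\label{eq:average}
\Bigl\|\frac knJ_n-\int_0^1\nu_n(s)\,\md s\Bigr\|_2\longrightarrow0 .
\end{equation}

Fix $s$, and consider, for all grid points with $0\leq u+kx\leq n$,
\[
Y_n(x)=k^{-\tau/2}\bigl(G(u+kx)-G(u)-kxf(u/n)\bigr)=F_n(x)+B_{u,k}(x).
\]
The drift $F_n$ converges locally uniformly to $-|f'(s)|x^2/2$. Since $|f'|$ is bounded away from zero and infinity, there are $c_0,C_0>0$ such that $-C_0x^2\leq F_n(x)\leq1-c_0x^2$ on the whole grid.

By~\eqref{eq:growth}, with probability at least $1-C/L$ we have $|B_{u,k}(x)|\leq L(2+|x|)$ for all $x$. On this event, take $a=7L+4C_0+2$. For $x\leq1$,
\[
Y_n(x)+ax\leq1+3L+a<2a-4L-4C_0\leq Y_n(2)+2a .
\]
Moreover, $Y_n(x)+ax<0=Y_n(0)$ for $x$ larger than some integer $R=R(L)$. So the maximizer of $Y_n(x)+ax$ is a contact point in $(1,R]$. In the same way, there is a contact point in $[-R,-1)$. On this event, $\nu_n(s)$ can therefore be computed from the restriction of $Y_n$ to $[-R,R]$. The same argument applies to the limit process on $\R$.

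Apply Lemma~\ref{lem:conv} and let $L\to\infty$. We find that $\nu_n(s)$ converges in distribution to the number of contact points in $(0,1]$ of $\sigma B(x)-|f'(s)|x^2/2$ on $\R$. For $s\neq s'$, the convergence is joint with independent limits. By the uniform moment bounds and Theorem~\ref{th:parabola} with $t=\sigma/|f'(s)|$,
\[
\E\nu_n(s)\to\kappa_{1,\tau}\Bigl(\frac{|f'(s)|}\sigma\Bigr)^{2/(4-\tau)},
\qquad
\operatorname{Cov}\bigl(\nu_n(s),\nu_n(s')\bigr)\to0 .
\]
Dominated convergence and~\eqref{eq:average} complete the proof of (i).

(ii) We may take $f=0$. Let $\nu_{n,k}$ be the number of contact points of $G$ in $(k,2k]$. Let $\nu$ be the number of contact points in $(1,2]$ of $B$ on $[0,\infty)$. We claim that
\begin{equation}\label{eq:dyadic}
\E\nu_{n,k}\to\E\nu\qquad\text{as }k\to\infty\text{ and }n/k\to\infty .
\end{equation}

Fix $\eta>0$. Almost surely $\sup_{x\geq0}B(x)=\infty$, by the law of the iterated logarithm. So there is a $T$ such that $\sup_{[0,T]}\sigma B>1+\sup_{[0,2]}\sigma B$ with probability greater than $1-\eta$. By weak convergence, the same holds for $B_{0,k}$ when $k$ is large. On this event, every maximizer of $B_{0,k}(x)-x/T$ over $[0,n/k]$ exceeds $2$. By~\eqref{eq:growth}, there is an integer $R$, depending only on $\eta$, such that all these maximizers are at most $R$ with probability greater than $1-\eta$.

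Thus, with probability at least $1-2\eta$, there is a contact point in $(2,R]$, and $\nu_{n,k}$ can be computed from the restriction of $B_{0,k}$ to $[0,R]$. The same holds for $\nu$ and $\sigma B$. Lemma~\ref{lem:conv}, with $u_n=k$, $\alpha=-1$, $\beta=R-1$ and $q=0$, shows that $\nu_{n,k}$ converges to $\nu$ in distribution. Uniform integrability follows from~\eqref{eq:window}, which proves~\eqref{eq:dyadic}.

The mean measure of the contact points of $B$ on $[0,\infty)$ is locally finite on $(0,\infty)$ by Theorem~\ref{th:finite}. It is invariant under dilations, and it is non-zero by the preceding paragraph. So it equals $c_\tau\,\md x/(2x)$ with $0<c_\tau<\infty$, and $\E\nu=(c_\tau\log2)/2$.

The reversed process $G(n-j)-G(n)$ has the same law as $G(j)$. By~\eqref{eq:window}, the expected number of contact points in $[n/8,7n/8]$ is bounded. Therefore
\[
\E J_n=2\sum_{j\geq0:\ 2^j\leq n/8}\E\nu_{n,2^j}+O(1).
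\]
The terms are uniformly bounded, so~\eqref{eq:dyadic} gives $\E J_n\sim2\,\E\nu\,\log_2n=c_\tau\log n$.
\end{proof}

\end{document}
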